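# THE RESOLUTION OF BAYES ESTIMATORS AND THE COTYPE OF THE LOSS

Claude

*Autonomous unpublished manuscript*

(Abbreviated title: Bayes Estimators and Cotype)

## Summary

Barron (1988) showed that if a prior charges every relative entropy neighborhood of the true density, then the posterior is accurate in variation on any partition with $O(n)$ cells. The histogram needs $o(n)$ cells. We ask in which other norms Bayes estimators have this advantage over the empirical distribution, and find that the answer is governed by cotype. The advantage holds for all such priors in every norm of cotype 2, and for each $s>2$ it fails in some norm of cotype $s$. For priors with bounded likelihood ratios, it holds in a Banach space if and only if the space has finite cotype. For smoothing by arbitrary Markov kernels we give a necessary and sufficient condition. The proofs provide goodness of fit tests that need far fewer observations than the empirical distribution does.

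*Key words and phrases.* Posterior consistency, uniformly consistent tests, cotype, empirical distribution, information density.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent with distribution $P$ and density $p$, and let $P_m$ be the empirical distribution of the first $m$. Let $\nu$ be a prior on a jointly measurable family of densities $q_\theta$, with distributions $Q_\theta$, and let $\nu_n$ be the posterior after $n$ observations. Our basic assumption is the one Barron (1988) calls information denseness.

(A) $\quad\nu\{\theta: D(p\,\|\,q_\theta)<\varepsilon\}>0$ for every $\varepsilon>0$.

This does not imply convergence in total variation. By Barron's Proposition 3, it does imply convergence in the variation over a partition with $Cn$ cells, however large the constant $C$. He regards this as promising for problems in high dimensions. In such problems, though, error is seldom measured on a partition. One looks at a smoothed density, a covariance matrix, or the largest error over a class of events. For which of these losses does (A) alone make the posterior accurate where the empirical distribution is not?

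The losses share a common form. Let $V$ be a real Banach space. A *feature* is a strongly measurable map $\Phi$ from the sample space $\mathbf X$ to the unit ball of $V$. Writing $Q\Phi=\int\Phi\,dQ$, put
$$d_\Phi(P,Q)=\|Q\Phi-P\Phi\|.$$
For a partition, $V=\ell^1$ and $\Phi(x)$ is the unit vector of the cell containing $x$. Given features $\Phi_n$, write $d_n$ for $d_{\Phi_n}$.

We say that the posterior *converges* if, for every $\varepsilon>0$, the probabilities $\nu_n\{\theta:d_n(P,Q_\theta)\ge\varepsilon\}$ are exponentially small in $n$, almost surely. The posterior mean $\hat P_n$ then satisfies $d_n(P,\hat P_n)\to0$, by convexity. We say that the posterior *fails* if, for some $\varepsilon>0$, these probabilities have limit superior one, almost surely.

If $E\,d_n(P,P_n)\to0$, then (A) implies convergence by a standard test (section 3). If the empirical distribution is inaccurate at sample sizes of larger order than $n$, then some prior satisfying (A) fails (Lemma 12). The question therefore concerns the case in which the empirical distribution needs a sample of order $n$. Define the *dimension* of a feature by
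$$k(\Phi)=\sup_{m\ge1}\; m\,E\,d_\Phi(P,P_m)^2 .$$
For a partition this is at most the number of cells. The following condition extends Barron's effective cardinality of order $n$.

(D) For each $\varepsilon>0$ there are features $\Phi_n'$ with $\limsup P\|\Phi_n-\Phi_n'\|\le\varepsilon$ and $k(\Phi_n')=O(n)$.

Let $\sigma_1,\sigma_2,\ldots$ be independent random signs. The space $V$ has *cotype* $s\in[2,\infty)$, with constant $K$, if
$$\Big(\sum\|y_j\|^s\Big)^{1/s}\le K\,E\Big\|\sum\sigma_jy_j\Big\| \tag{1}$$
for all finite sequences in $V$. Both $L^1$ and the trace class have cotype 2, whereas $\ell^\infty$ has no finite cotype.

**Proposition 1:** *If $V$ has cotype 2 and (D) holds, then the posterior converges for every prior satisfying (A).*

Nothing else is assumed about the prior or its densities. The space may depend on $n$, provided $K$ stays bounded.

For smoothing operations the result has an exact converse. Let $w_n(x,y)$ be Markov transition densities with respect to sigma-finite measures on countably generated spaces, and take $\Phi_n(x)=w_n(x,\cdot)\in L^1$. Then $d_n$ is the $L^1$ distance after smoothing. Put $\bar w_n=P\Phi_n$, draw $X$ from $P$ and $Y$ from $w_n(X,\cdot)$, and let
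$$I_n=w_n(X,Y)/\bar w_n(Y).$$

**Proposition 2:** *If $I_n/n$ is bounded in probability, then the posterior converges for every prior satisfying (A). Otherwise it fails for some prior satisfying (A).*

For a partition, $I_n$ is the reciprocal of the probability of the cell containing $X$, and Barron's criterion is recovered.

More norms become available when the likelihood ratios are bounded.

(C) For some constant $B$, $\ q_\theta\le Bp$ for all $\theta$.

**Proposition 3:** *If $V$ has finite cotype and (D) holds, then the posterior converges for every prior satisfying (A) and (C). If $V$ has no finite cotype and $P$ is nonatomic, then there are features with $k(\Phi_n)=O(n)$, and a prior satisfying (A) and (C), for which the posterior fails.*

Condition (C) cannot be dropped, and the exponent 2 in Proposition 1 cannot be raised.

**Proposition 4:** *Let $s>2$ and let $P$ be nonatomic. There are a space of cotype $s$, features with $k(\Phi_n)=O(n)$, and a prior satisfying (A), for which the posterior fails.*

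These statements concern a fixed $P$, so they do not conflict with minimax lower bounds. They identify the norms in which a prior that can fit the truth is unable to overfit the sample.

Section 2 reviews earlier work. Sections 3 and 4 construct the tests behind the positive results, and section 5 contains the counterexamples. Smoothing kernels are treated in section 6 and examples in section 7.

## 2. History and Discussion

Schwartz (1965) derived posterior consistency from (A) and uniformly consistent tests. Barron (1988, 1989) determined when such tests exist for partitions, and this is the closest earlier work. Later results in total variation place further conditions on the prior; see Barron, Schervish and Wasserman (1999) and Walker (2004). Giné and Nickl (2011) treat other norms by building tests from the concentration of linear estimators. That method requires the estimator itself to be accurate.

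On $k$ cells, testing is known to be cheaper than estimation (Paninski 1989 is not needed here; the square root law is due to Paninski 2008). Diakonikolas, Gouleakis, Peebles and Price (2018) showed that error probability $e^{-L}$ at distance $\varepsilon$ requires of order $(\sqrt{kL}+L)/\varepsilon^2$ observations, and that this many suffice. For general classes of bounded test functions, Bun, Desai and Ferreira Pinto (2026) give upper and lower bounds through Rademacher complexity, and show that each can be essentially attained. Theorem 8 below extends the optimal bound for $k$ cells to every norm of cotype 2, for bounded likelihood ratios. It also gives a power saving in every norm of finite cotype. I know of no earlier use of cotype in either the Bayesian problem or the testing problem.

Several tools are borrowed. Lemma 7 is the classical Maurey–Pietsch domination of a Gaussian operator into a space of cotype 2 (see Tomczak-Jaegermann 1989). The property in Lemma 6 is a form of the resilience of Steinhardt, Charikar and Valiant (2018). Our proof of it combines the perceptron bound of Novikoff (1962) with the counting argument of Littlestone and Warmuth (1986). The inner product of two sample means is used for Gaussian testing by Diakonikolas, Kane and Pensia (2023), and contaminated Gaussian samples are studied by Canonne et al. (2023).

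The comparison with an erasure channel in Lemma 10 follows Polyanskiy and Wu (2017). The main step of Theorem 8 imitates the fact that a sum of independent admissible random shifts of a Gaussian measure is admissible; see Shamov (2016) for such shifts. The estimates in section 6 are those of channel resolvability (Han and Verdú 1993). The plan of section 5, mixing a prior that imitates $P$ with one that approaches $P$ very slowly, is Barron's.

## 3. Tests in Norms of Cotype Two

A sequence of tests is *uniformly exponentially consistent* (UEC) if both error probabilities are exponentially small, uniformly over the alternatives. By Proposition 1 of Barron (1988), under (A) the posterior converges whenever, for each $\varepsilon$, there is a UEC test of $P$ against $\{Q_\theta:d_n(P,Q_\theta)\ge\varepsilon\}$. Randomized tests are permitted, and finitely many tests may be combined.

We use two concentration inequalities (McDiarmid 1989, Marton 1996). Let $\pi$ be a product of $N$ probability measures. If two sets are at Hamming distance at least $t$, then
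$$\pi(S)\,\pi(S')\le e^{-t^2/N}. \tag{2}$$
If changing one coordinate changes a function $\Psi$ by at most $2/N$, then for every probability measure $\pi'$,
$$|\pi'\Psi-\pi\Psi|\le\big(2D(\pi'\|\pi)/N\big)^{1/2}. \tag{3}$$
In particular $\Psi$ exceeds its mean by $t$, or falls below it by $t$, with probability at most $e^{-Nt^2/2}$ each. This and Jensen's inequality show that rejection for $d_n(P,P_n)>\varepsilon/2$ is UEC when $E\,d_n(P,P_n)\to0$.

**Reduction to a finite space.** Assume (D), and choose $\Phi_n'$ so that $g_n=\|\Phi_n-\Phi_n'\|$ has $Pg_n<\varepsilon/8$ for large $n$. Conditional expectations on finite partitions approximate $\Phi'_n$ in mean and, by Jensen's inequality, do not increase its dimension. So we may take $\Phi_n'$ constant on finitely many cells of positive probability.

The sample mean of $g_n$ gives a UEC test against $\{Qg_n\ge\varepsilon/4\}$. Every other $Q$ with $d_n(P,Q)\ge\varepsilon$ has $d_{\Phi_n'}(P,Q)\ge\varepsilon/2$. It therefore suffices to treat features with $k(\Phi_n)=O(n)$ on finite spaces where $P$ is positive.

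The main result of this section allows arbitrary alternatives. The Euclidean norm is denoted by $|\cdot|$.

**Theorem 5:** *Given $\varepsilon\in(0,1)$ and $\kappa\ge1$, there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\psi$ map a finite space into a Euclidean space of any dimension, with*
$$P|\psi|^2\le\kappa n,\qquad P\langle h,\psi\rangle^2\le|h|^2\ \text{ for all }h .$$
*Let $\mathcal F$ consist of the functions $f=\langle h,\psi\rangle$ with $|h|\le1$ and $\max|f|\le1$. Then there is a test of $P$ against*
$$\{Q:\ \sup_{f\in\mathcal F}|Qf-Pf|\ge\varepsilon\},$$
*based on $n$ observations, with both error probabilities at most $e^{-cn}$.*

**Remark:** The sample mean of $\psi$ may have noise of size $\sqrt\kappa$, much larger than the signal $\varepsilon$. The inner product of two independent means removes this noise, but a few observations can upset it. The next lemma lets us make it stable.

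**Lemma 6:** *Suppose that $\kappa\ge1$, that $|\psi|^2\le\kappa n$ everywhere, and that $P\langle h,\psi\rangle^2\le|h|^2$ for all $h$. With probability at least $7/8$, for every integer $J\ge0$ and every $I\subset\{1,\ldots,n\}$ with at most $4^{-J}n$ elements,*
$$\Big|\frac1n\sum_{i\in I}\psi(X_i)\Big|\le113\,(J+2)\,2^{-J}\sqrt\kappa . \tag{4}$$

**Proof of Lemma 6:** Write $\psi_i=\psi(X_i)$. For an integer $j\ge0$ and a unit vector $h$, put $t=2^j\sqrt\kappa$, $b=4^{-j}n$ and
$$S(h,j)=\{i:\langle h,\psi_i\rangle\ge t\}.$$
This set is empty if $b<1$. Suppose it is not empty.

Start with $w=0$. As long as some $i\in S(h,j)$ has $\langle w,\psi_i\rangle\le\kappa n$, add $\psi_i$ to $w$. After $a$ steps, $at\le|w|\le(3a\kappa n)^{1/2}$. So the procedure stops within $3b$ steps, with $0<|w|\le3\kappa n/t$. At that point every $i\in S(h,j)$ satisfies
$$\langle w,\psi_i\rangle\ge t|w|/3. \tag{5}$$

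The vector $w$ is specified by a multiset of at most $3b$ indices. The number of such multisets is at most
$$\big(e(1+n/3b)\big)^{3b}\le e^{6(j+1)b}.$$
Fix one, condition on its observations, and suppose $w\ne0$. By Chebyshev's inequality, the number $Z$ of other indices satisfying (5) is binomial with mean at most $9b$. Thus $Ee^Z\le e^{16b}$, and $Z\ge25(j+1)b$ has probability at most $e^{-9(j+1)b}$.

Now sum over multisets and over those $j$ with $b\ge1$. Outside an event of probability at most $\sum_je^{-3(j+1)}<1/8$, every $S(h,j)$ has at most $28(j+1)4^{-j}n$ elements. Then for every unit $h$,
$$\frac1n\sum_{i\in I}\langle h,\psi_i\rangle\le\sqrt\kappa\Big(2^{-J}+\sum_{j\ge J}2^{j+1}\,28(j+1)4^{-j}\Big)=\sqrt\kappa\,2^{-J}\big(1+112(J+2)\big),$$
which gives (4). ∎

**Proof of Theorem 5:** We first truncate. The set $\Omega=\{|\psi|^2\le8\kappa n/\varepsilon\}$ has $P(\Omega^c)\le\varepsilon/8$, so counting observations disposes of the alternatives with $Q(\Omega^c)\ge\varepsilon/4$. Replace $\psi$ by $(\psi1_\Omega-P(\psi1_\Omega))/2$. The remaining alternatives are at distance at least $\varepsilon/4$ in the new class. After renaming constants, we may assume that $P\psi=0$, that $|\psi|^2\le\kappa n$, and that two independent samples $X,X'$ of size $n$ are available.

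Put $\eta=4^{-J}$ and let $\delta$ be the right side of (4). Fix $J$ so large that
$$3(\delta\sqrt\kappa)^{1/2}+\eta<\varepsilon. \tag{6}$$
For a sample $x$, let $\bar\psi(x)$ be its mean. Let $G$ be the set of samples that satisfy the conclusion of Lemma 6 and have $|\bar\psi(x)|\le2\sqrt\kappa$. Since $E|\bar\psi|^2\le\kappa$, we have $P^n(G)\ge1/2$. By (4),
$$|\bar\psi(x)-\bar\psi(y)|\le2\delta\quad\text{if }x,y\in G\text{ differ in at most }\eta n\text{ places.} \tag{7}$$
Define
$$G_2=\{(x,x')\in G\times G:\ \langle\bar\psi(x),\bar\psi(x')\rangle\le\delta\}.$$
If $\Sigma$ is the covariance of $\psi$, this inner product has second moment $\operatorname{tr}\Sigma^2/n^2\le\kappa/n$ under $P$. Hence $P^{2n}(G_2)\ge1/5$ for large $n$.

The test accepts when $(X,X')$ is within Hamming distance $\eta n/4$ of $G_2$. Put $\beta=e^{-\eta^2n/64}$. By (2), the probability of rejection under $P$ is at most $5\beta^2$.

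Suppose that under some $Q$ the test accepts with probability at least $\beta$. We show that $Q$ is not an alternative. Let $W$ be the event that $(X,X')$ is within $\eta n/2$ of $G_2$. By (2), $Q^{2n}(W)\ge1-\beta$.

For each sample $x$, choose a point of $G$ within $\eta n/2$ of $x$ and let $\hat\psi(x)$ be its mean. If there is no such point, put $\hat\psi(x)=0$. Always $|\hat\psi|\le2\sqrt\kappa$. On $W$, (7) gives
$$\langle\hat\psi(X),\hat\psi(X')\rangle\le\delta+8\delta\sqrt\kappa\le 9\delta\sqrt\kappa .$$
The two vectors are independent with a common distribution, so
$$|E_Q\hat\psi(X)|^2=E_Q\langle\hat\psi(X),\hat\psi(X')\rangle\le9\delta\sqrt\kappa+4\kappa\beta .$$

Let $f=\langle h,\psi\rangle\in\mathcal F$. Because $|f|\le1$, the sample mean of $f$ differs from $\langle h,\hat\psi(X)\rangle$ by at most $\eta$ on $W$, and by at most $3\sqrt\kappa$ everywhere. Therefore
$$|Qf-Pf|=|Qf|\le(9\delta\sqrt\kappa+4\kappa\beta)^{1/2}+\eta+3\beta\sqrt\kappa .$$
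By (6) this is less than $\varepsilon$ once $n$ exceeds a number depending only on $\varepsilon$ and $\kappa$. ∎

Cotype enters through the following lemma.

**Lemma 7:** *Let $V$ have cotype 2 with constant $K$. Let $\Phi$ be a feature on a finite space where $P$ is positive, with $k(\Phi)\le k$. Then there is a $\psi$ with $P|\psi|^2\le2K^2k$ and $P\langle h,\psi\rangle^2\le|h|^2$, whose class $\mathcal F$ satisfies*
$$d_\Phi(P,Q)\le2\sup_{f\in\mathcal F}|Qf-Pf|\quad\text{for all }Q.$$

**Proof:** Let $H$ be the mean zero subspace of $L^2(P)$, and put $Tg=P(g\Phi)$. We may assume $T\neq0$. By the central limit theorem and Fatou's lemma, a standard Gaussian vector $\Gamma$ in $H$ has $E\|T\Gamma\|^2\le k$.

Suppose $\sum g_j\otimes g_j$ has largest eigenvalue $\lambda$, and let $\gamma_j$ be independent standard normal variables. Adding an independent centered Gaussian vector to $\sum\gamma_jg_j$ produces a copy of $\sqrt\lambda\,\Gamma$. By (1) and Jensen's inequality,
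$$\sum\|Tg_j\|^2\le\frac\pi2K^2\Big(E\Big\|\sum\gamma_jTg_j\Big\|\Big)^2\le2K^2k\lambda .$$

Thus the convex set $\{\sum g_j\otimes g_j:\sum\|Tg_j\|^2=1\}$ does not meet the open convex set of symmetric operators with largest eigenvalue below $1/(2K^2k)$. A separating functional is bounded above on the second set, so it is given by a positive semidefinite operator $A$. Normalizing, we obtain
$$\operatorname{tr}A=2K^2k,\qquad\|Tg\|^2\le\langle Ag,g\rangle\quad\text{for all }g\in H.$$

Let $\lambda_j$ and $\phi_j$ be the eigenvalues and orthonormal eigenfunctions of $A$, and give $\psi$ the coordinates $\min(\lambda_j,1)^{1/2}\phi_j$. The two moment bounds follow.

For a functional $e$ of norm one on $V$, write $f=e(\Phi-P\Phi)=\sum f_j\phi_j$. Then $|f|\le2$ and $\sum f_j^2\le1$. Also $\langle f,g\rangle^2\le\langle Ag,g\rangle$ for all $g$, so $f_j=0$ when $\lambda_j=0$, and $\sum f_j^2/\lambda_j\le1$. Hence $f=\langle h,\psi\rangle$ with $|h|^2\le2$, and $f/2\in\mathcal F$. Taking the supremum over $e$ proves the lemma. ∎

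Proposition 1 follows from the reduction, Lemma 7 and Theorem 5.

## 4. Tests in Norms of Finite Cotype

When $s>2$ the domination in Lemma 7 is no longer available, and we argue indirectly. If a random alternative cannot be detected with $n$ observations, then the average of $r$ independent copies, with random signs, is also hard to detect with about $r^2n$ observations. At that sample size the empirical error has fallen by the factor $1/r$. By (1), the distance of the average from $P$ has fallen only by about $r^{1/s}/r$.

**Theorem 8:** *Let $V$ have cotype $s$ with constant $K$, let $k(\Phi)\le k$, and let $B,L\ge1$. If*
$$n\varepsilon^2\ge10^5B^2K^2\big(L+k^{1-1/s}L^{1/s}\big), \tag{8}$$
*then there is a test of $P$ against $\{Q:\ dQ/dP\le B,\ d_\Phi(P,Q)\ge\varepsilon\}$, based on $n$ observations, whose error probabilities sum to at most $e^{1-L}$.*

**Remarks:** For $s=2$ and fixed $B\ge2$, the order in (8) is optimal, as it is for partitions. I do not know the best power of $k$ when $s>2$. Without finite cotype there is no saving: the example for Proposition 3 requires of order $k$ observations.

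The theorem also gives rates. Let $m^n$ be the Bayes mixture density and put $L_n=1+D(p^n\|m^n)$, so that $\log(p^n/m^n)=O_P(L_n)$. Under (C), Theorem 8 and Lemma 6 of Barron (1988) show that the posterior concentrates, in probability, on
$$d_n(P,Q)^2\le M_n\big(L_n+k(\Phi_n)^{1-1/s}L_n^{1/s}\big)/n$$
for any $M_n\to\infty$. In cotype 2, a prior with $L_n=O(\log n)$ is therefore accurate up to dimension $o(n^2/\log n)$.

In this section densities are taken with respect to $P$. We use the elementary bounds
$$P\,\frac{(v-w)^2}{2\max(v,w)}\le D(v\|w)\le P\,\frac{(v-w)^2}{w}. \tag{9}$$

**Lemma 9:** *Let $\nu$ be a finitely supported prior on densities $q_\theta=1+f_\theta$ with $|f_\theta|\le1/2$. Let $R$ be its mixture density for $n$ observations, and put $\ell=-\log P^n\sqrt R$. There is a prior $\mu$ on the same parameters such that the $\mu$-mixture $M^n$ of the densities $(1+f_\theta/4)^{\otimes n}$ has $D(M^n\|P^n)\le2\ell$.*

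**Proof:** Let $(\theta,Z)$ have the law $\Lambda$ whose density with respect to the Bayesian joint law is $e^\ell R^{-1/2}$. Let $\mu$ and $\Lambda_Z$ be its marginals. The density of $\Lambda_Z$ is $e^\ell R^{1/2}$. Consequently the relative entropy of $\Lambda$ from the Bayesian law and that of $\Lambda_Z$ from $P^n$ sum to $2\ell$. If $g_i$ is the conditional density of $Z_i$ given $\theta,Z_1,\ldots,Z_{i-1}$, the chain rule yields
$$D(\Lambda_Z\|P^n)+\sum_iE\,D(g_i\|q_\theta)\le2\ell. \tag{10}$$
Changing one coordinate changes $R$ by at most a factor 3. Hence $g_i\le\sqrt3\,q_\theta\le3$.

Given $\theta$ and $Z$, generate $Y_1,\ldots,Y_n$ independently. With probability $1/4$ put $Y_i=Z_i$, and otherwise draw $Y_i$ from the density $1+(q_\theta-g_i)/3$. Given $\theta$ and all earlier $Z$'s and $Y$'s, the density of $Y_i$ is
$$\tfrac14g_i+\tfrac34+\tfrac14(q_\theta-g_i)=1+f_\theta/4 .$$
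So $Y$ has law $M^n$.

If instead $Z$ were drawn from $P^n$ and the replacements from $P$, then $Y$ would have law $P^n$. Compare the two schemes, using the chain rule, convexity and (9):
$$D(M^n\|P^n)\le D(\Lambda_Z\|P^n)+\tfrac1{12}\sum_iE\,P(q_\theta-g_i)^2 .$$
By (9) again, $P(q_\theta-g_i)^2\le6D(g_i\|q_\theta)$. The lemma now follows from (10). ∎

**Lemma 10:** *Let $\mu$ be a finitely supported prior on mean zero functions $u_\theta$ with $|u_\theta|\le1/8$. Let $\Delta_j$ be the relative entropy of the mixture of $(1+u_\theta)^{\otimes j}$ from $P^j$. Let $b\ge7/8$ be a density, and suppose $|\lambda|\le1/2$ and $6m\lambda^2\le n$. Then the mixture of $(b+\lambda u_\theta)^{\otimes m}$ has relative entropy at most $\Delta_n+1$ from $b^{\otimes m}$.*

**Proof:** Put $\alpha=3\lambda^2$. For any average $\bar u$ of the $u_\theta$, (9) gives
$$D(b+\lambda\bar u\,\|\,b)\le\tfrac87\lambda^2P\bar u^2\le\alpha\,D(1+\bar u\,\|\,1). \tag{11}$$

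Consider $m$ observations that are independent given $\theta$ and are of two kinds. The first kind has density $b+\lambda u_\theta$. The second is blank with probability $1-\alpha$ and otherwise has density $1+u_\theta$. Take the relative entropy of their mixture law from the product law corresponding to $u_\theta=0$.

Changing one observation from the first kind to the second cannot decrease this quantity. Indeed, apply the chain rule with that observation placed last, and use (11) with $\bar u$ the posterior mean given the others.

After all $m$ changes the relative entropy is $E\Delta_N$, where $N$ is binomial with mean $m\alpha\le n/2$. The increments of $\Delta_j$ lie in $[0,1]$, by (9). Therefore
$$E\Delta_N-\Delta_n\le E(N-n)^+\le\frac{\operatorname{Var}N}{4(n-EN)}\le1 .\qquad∎$$

**Proof of Theorem 8:** Keep each observation with probability $1/(2B)$, and otherwise replace it by a draw from $P$. The alternatives then have densities $1+f$ with $|f|\le1/2$ and $\|P(f\Phi)\|\ge\varepsilon/(2B)$.

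By the minimax theorem for dominated tests (Kraft 1955), the smallest achievable sum of errors is the supremum of $P^n\min(1,R)$ over finite mixtures $R$ of alternatives. Since $\min(1,R)\le\sqrt R$, if the required test does not exist then some such mixture has $\ell\le L-1$. Take $\mu$ from Lemma 9 and put $u_\theta=f_\theta/4$. Then $\Delta_n+1\le2L$, and the vectors $y_\theta=P(u_\theta\Phi)$ have norm at least $\varepsilon/(8B)$.

Let $r=3+\lfloor\sqrt{k/L}\rfloor$ and $m=\lfloor nr^2/6\rfloor\ge nr^2/12$. Draw $\theta_1,\ldots,\theta_r$ independently from $\mu$, and define the random densities
$$b_j=1+\frac1r\sum_{i\le j}\sigma_iu_{\theta_i}\ \ge\ \frac78,\qquad0\le j\le r .$$
Let $a_j$ be the expectation of
$$\Psi(x)=\Big\|\frac1m\sum_{i\le m}\Phi(x_i)-P\Phi\Big\|$$
when $x$ is a sample from $b_j$, averaged over $b_j$.

By the definition of dimension, $a_0\le\sqrt{k/m}\le r\sqrt{L/m}$. Next condition on $b_{j-1}$ and $\sigma_j$, and apply Lemma 10 with $\lambda=\sigma_j/r$. Inequality (3) then gives $a_j\le a_{j-1}+2\sqrt{L/m}$. Consequently
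$$a_r\le3r\sqrt{L/m}\le3\sqrt{12L/n}.$$
On the other hand, Jensen's inequality and (1) give
$$a_r\ge\frac1rE\Big\|\sum_{j\le r}\sigma_jy_{\theta_j}\Big\|\ge\frac{\varepsilon\,r^{1/s-1}}{8BK}.$$
Thus $n\varepsilon^2\le6912\,B^2K^2L\,r^{2-2/s}$. Since $r^{2-2/s}\le10\big(1+(k/L)^{1-1/s}\big)$, this contradicts (8). ∎

If $k=O(n)$, then (8) holds for large $n$ with $L=cn$ and $c$ small enough. The reduction of section 3 preserves the bound $B$, so the first half of Proposition 3 follows.

## 5. Counterexamples

Call a sequence of finitely supported priors $\mu_n$, defined for infinitely many $n$, an *imitation* of $P$ if it has two properties. First, for some fixed $\varepsilon>0$, each $\mu_n$ is supported on distributions $Q\ll P$ with $d_n(P,Q)\ge\varepsilon$. Second, the likelihood ratios
$$R_n=\int\prod_{i\le n}\frac{dQ}{dP}(X_i)\,\mu_n(dQ)$$
satisfy $P\{R_n\ge e^{-\gamma n}\}\to1$ for every $\gamma>0$.

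**Lemma 11:** *If an imitation exists, then the posterior fails for some prior that satisfies (A) and does not depend on $n$. If the imitation has $dQ/dP\le2$ throughout, so does the prior.*

**Proof:** Choose a nonzero $g$ with $Pg=0$ and $|g|\le1$. Let $\delta_i$ be the point mass at the density $(1+2^{-i}g)p$. The prior will be proportional to $\sum_iv_i(\delta_i+\mu_{n_i})$ with all $v_i>0$, so it satisfies (A).

Put $v_1=1$, and suppose $v_1,\ldots,v_i$ and $n_1,\ldots,n_{i-1}$ have been chosen. The measure
$$\sum_{j\le i}v_j\delta_j+\sum_{j<i}v_j\mu_{n_j}$$
is supported on finitely many distributions different from $P$. By the law of large numbers, for some $\gamma_i>0$ its integrated likelihood ratio is at most $e^{-2\gamma_in}$ with probability tending to one.

Choose $n_i>n_{i-1}$ so large that $e^{-\gamma_in_i}\le2^{-i}v_i$ and that, with probability at least $1-2^{-i}$, both this bound and $R_{n_i}\ge e^{-\gamma_in_i}$ hold at $n_i$. Then put $v_{i+1}=4^{-i}v_ie^{-\gamma_in_i}$.

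The terms after the $i$th have total mass at most $4v_{i+1}$. By Markov's inequality, with probability at least $1-2^{-i}$ they contribute at most $2^{i+2}v_{i+1}$ to the likelihood ratio at time $n_i$. When all these bounds hold, the posterior odds against the component $\mu_{n_i}$ are at most $5\cdot2^{-i}$. The Borel–Cantelli lemma finishes the proof. ∎

**Lemma 12:** *In any Banach space, suppose that along a subsequence $m_n/n\to\infty$ and $E\,d_n(P,P_{m_n})\ge4\varepsilon>0$. Then an imitation exists.*

**Proof:** Write $m=m_n$. Choose a finite partition on which the conditional expectation $\Phi'$ of $\Phi_n$ satisfies $P\|\Phi_n-\Phi'\|\le\varepsilon$. Draw $Z_1,\ldots,Z_m$ from $P$, and let $Q$ be the average of the $m$ distributions $P(\,\cdot\mid\text{cell of }Z_j)$.

Then $Q\Phi_n=m^{-1}\sum\Phi'(Z_j)$, so $E\,d_n(P,Q)\ge3\varepsilon$. By bounded differences, $d_n(P,Q)<\varepsilon$ has probability at most $e^{-2m\varepsilon^2}$.

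An observation from $Q$ is obtained by first choosing an index $j$. Given that $n$ observations use distinct indices, their law, averaged over $Q$, is $P^n$. So for $m\ge2n$ the mixture likelihood ratio is at least
$$\prod_{i<n}(1-i/m)\ge e^{-n^2/m}=e^{-o(n)}.$$
Now delete the $Q$ with $d_n(P,Q)<\varepsilon$. With probability at least $1-1/n$ this lowers the ratio by at most $ne^{-2m\varepsilon^2}$, which is negligible. Renormalizing only increases it. ∎

**Proof of the second half of Proposition 3:** Maurey and Pisier (1976) proved that if $V$ has no finite cotype, then for each $N$ there is a linear map $U:\mathbf R^N\to V$ with
$$\tfrac12\max|a_j|\le\|Ua\|\le\max|a_j| .$$
Take $N=4^n$. Since $P$ is nonatomic, there are functions $\rho_1,\ldots,\rho_N$ that are independent random signs under $P$. Put $\Phi_n=U(\rho_1,\ldots,\rho_N)$. Hoeffding's inequality gives $k(\Phi_n)\le2\log(2N)+2=O(n)$.

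Let $\mu_n$ be uniform on the distributions $(1+\rho_j)P$, each of which is at distance at least $1/2$ from $P$. Then $2^nR_n$ is binomial with parameters $4^n$ and $2^{-n}$, so $R_n\to1$ in probability. Lemma 11 applies. ∎

**Proof of Proposition 4:** For $n\ge3$, take a finite field $\mathbb F$ of order $F\in[n\log n,\,2n\log n]$. Divide $\mathbf X$ into equiprobable cells labeled by $\mathbb F^2$, and let $\Phi_n(x)$ be the unit vector of the cell containing $x$. A *curve* is the graph of a polynomial of degree less than $n$. There are $F^n$ curves, each of probability $1/F$.

Let $\mathcal U$ be the convex hull of the indicators of curves. With $1/s+1/s'=1$, define a norm on $\mathbf R^{\mathbb F^2}$ by
$$\|\xi\|=\max_{u\in\mathcal U}\sum_z|\xi(z)|\,u(z)^{1/s'} .$$
The unit vectors have norm one.

*Verification of cotype.* Given vectors $\xi_j$, let $u_j$ attain their norms. Take $c_j\ge0$ with $\sum c_j^{s'}=1$, and put $u=\sum c_j^{s'}u_j\in\mathcal U$. At each $z$, the inequalities of Hölder and Khintchine give
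$$\sum_jc_ju_j^{1/s'}|\xi_j|\le u^{1/s'}\Big(\sum_j|\xi_j|^s\Big)^{1/s}\le\sqrt2\,u^{1/s'}E\Big|\sum_j\sigma_j\xi_j\Big| .$$
Summing over $z$ and optimizing the $c_j$ gives (1) with $K=\sqrt2$. Let $V$ be the $\ell^s$ sum of these spaces over $n$. It has cotype $s$, by Kahane's equivalence of the moments of $\|\sum\sigma_jy_j\|$.

*Verification of dimension.* Let $\xi$ be the vector of cell errors of $P_m$, and let $a$ be the largest sum of $|\xi(z)|$ over a curve. Two applications of Hölder's inequality give
$$E\|\xi\|^2\le\big(E\|\xi\|_1^2\big)^{1/s}(Ea^2)^{1/s'},\qquad\text{where } E\|\xi\|_1^2\le\min(4,F^2/m).$$
For $m\le n$ it is immediate that $mE\|\xi\|^2\le4n$.

For $n\le m\le n\sqrt F$, the probability that some curve holds $4n$ or more observations is at most
$$F^n\big(em/(4nF)\big)^{4n}\le F^{-n}.$$
Otherwise $a\le4n/m+1/F$. Thus $Ea^2=O(n^2/m^2)$, and since $2/s'\ge1$ we get $mE\|\xi\|^2=O(n)$.

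For $m\ge n\sqrt F$, use $a\le F\max|\xi(z)|$. Bernstein's inequality gives
$$Ea^2=O\big((1/m+F^2/m^2)\log^2F\big).$$
If $m\ge F^2$, then $mE\|\xi\|^2=O(F^{2/s}\log^2F)$. If $m\le F^2$, then
$$mE\|\xi\|^2=O\big(F(F/m)^{1-2/s}\log^2F\big),\qquad F/m\le n^{-1/2+o(1)}.$$
Both bounds are $o(n)$, because $s>2$. Hence $k(\Phi_n)=O(n)$.

*The imitation.* Choose a curve $\Gamma$ uniformly, and put $Q=\frac12P+\frac12P(\,\cdot\mid\Gamma)$. Then
$$d_n(P,Q)\ge Q(\Gamma)-P(\Gamma)\ge1/4.$$
A random polynomial of degree less than $n$ takes independent uniform values at any $n$ distinct arguments. So the likelihood factors of observations with distinct first coordinates are independent with mean one. Every other factor is at least $1/2$.

It follows that $R_n\ge2^{-N}$, where $N$ counts the observations whose first coordinate repeats an earlier one. Since $EN\le n^2/F=o(n)$, Lemma 11 applies. ∎

## 6. Smoothing Kernels

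**Proof of Proposition 2:** Let $w_n'=w_n1\{w_n\le Cn\,\bar w_n\}$ and $\Phi_n'(x)=w_n'(x,\cdot)$. Then
$$P\|\Phi_n-\Phi_n'\|=\Pr\{I_n>Cn\}.$$
For each $y$, the variance of $w_n'(X,y)$ is at most $Cn\,\bar w_n(y)^2$. Minkowski's inequality therefore gives $k(\Phi_n')\le Cn$. If $I_n/n$ is bounded in probability, then (D) holds and Proposition 1 applies.

Otherwise there are $a>0$, a subsequence, and integers $C_n\to\infty$ with $\Pr\{I_n>C_n^2n\}\ge a$. Put $m=C_nn$ and
$$S_x=\{y:w_n(x,y)>C_n^2n\,\bar w_n(y)\}.$$
Each $S_x$ has mass at most $1/(C_n^2n)$ under $\bar w_n$. So the union of $S_{X_1},\ldots,S_{X_m}$ has mass at most $1/C_n$. Its expected mass under the smoothed empirical distribution is at least $a$. Hence $E\,d_n(P,P_m)\ge a-1/C_n$, and Lemmas 12 and 11 apply. ∎

## 7. Examples

Only condition (A) is imposed on the prior in these examples.

**Example 1:** Smooth on $\mathbf R^d$ by convolution with any probability density $w$, at bandwidth $h_n\to0$. Then $I_n=h_n^{-d}w(Z)/\bar w_n(Y)$, where $Z$ has density $w$. Since $\bar w_n\to p$ in $L^1$, the variables $\log(h_n^dI_n)$ are bounded in probability.

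Thus the posterior converges for all priors if and only if $\liminf nh_n^d>0$. In that case the smoothed posterior mean tends to $p$ in $L^1$. The ordinary kernel estimator requires $nh_n^d\to\infty$ (Devroye 1983).

**Example 2:** Let $v_n$ map $\mathbf X$ into the Euclidean unit ball of $\mathbf R^{N}$, where $N=O(n)$, and let $\Phi_n=v_nv_n^{T}$ with the trace norm. This norm has cotype 2 (Tomczak-Jaegermann 1974). It is at most $\sqrt N$ times the Frobenius norm, so $k(\Phi_n)\le N$.

The posterior therefore recovers the second moment matrix in trace norm, although the matrix has of order $n^2$ entries. If the true matrix is $1/N$ times the identity and $N\ge2n$, the sample matrix has rank at most $n$ and error at least $1/2$.

**Example 3:** Let $\mathcal L_n$ be any linear space of bounded measurable functions, of dimension $O(n)$. Trigonometric polynomials of degree $Cn$ are one instance. Put
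$$d_n(P,Q)=\sup\{|Qf-Pf|:f\in\mathcal L_n,\ |f|\le1\}.$$
The feature is point evaluation, with values in the dual of $\mathcal L_n$. Pass to a finite partition as in section 3, and take for $\psi$ an orthonormal basis of the resulting function space. Theorem 5 applies directly, so the posterior converges.

**Example 4:** High dimension can also remove the advantage. Suppose an observation has infinitely many independent, identically distributed coordinates under $P$. Let the kernel pass the first $j_n\to\infty$ of them independently through a fixed channel whose information density is not constant.

Then $\log I_n$ is a sum of $j_n$ independent copies of a nondegenerate variable. Its probability of lying in an interval of any fixed length tends to zero, uniformly in the position of the interval. So $I_n/n$ is bounded in probability only if it tends to zero. In that case the truncation of section 6, with $C$ small, shows that the empirical distribution is already consistent. For these losses (A) guarantees no finer resolution than the sample itself provides.
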